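# A Short Convergence Proof for Asynchronous Primal-Dual Optimization in Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence rates that Hendrickson and Hale stated for their block-based asynchronous primal-dual algorithm. Their analysis follows a moving target, the minimizer of the Lagrangian for the current dual variable. We compare every iterate directly with the saddle point. The primal rate then follows from the mean value theorem and one induction, and the dual rate follows from the triangle inequality, independently of the primal rate. The resulting bounds have explicit constants, allow a wider range of dual step-sizes, and have a smaller "asynchrony penalty." An example shows that our basic dual estimate is asymptotically sharp, and that one gradient norm in the original statement must be read as an induced norm.

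## I. Introduction

Large convex programs are often solved by networks of processors whose computations and messages cannot be kept in step. Block-based methods suit this setting. Each variable has a single owner, and if the update law contracts a maximum norm, then no bound on delays is needed [4], [5].

Functional constraints can be handled by applying such methods to a regularized Lagrangian. This was done with synchronous updates in [6], and with asynchronous primal updates and a centralized dual update in [3]. Hendrickson and Hale [1] distributed the dual update as well. Their main convergence result [1, Theorems 3–5] gives geometric rates up to an offset, which they call the asynchrony penalty.

The proof in [1] passes through the minimizer $x^*(t)$ of the Lagrangian for the current dual variable. Convergence to $x^*(t)$ is derived from two comparison matrices, a contraction result in [4], and a sequence of nested sets. The squared dual error is then expanded around $x^*(t)$, and its cross terms are estimated so that the primal rate can be inserted. Finally, a theorem of [3] leads from $x^*(t)$ back to the saddle point. The extended version [2] treats larger blocks and reports a simplified analysis, but its main bound still carries the primal error through all past dual updates.

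The first contribution of this paper is a proof that never introduces $x^*(t)$. We regard each primal update as an update with the *optimal* dual variable, plus an error. Likewise, we regard each dual update as an update with the *optimal* primal variable, plus an error. The two halves of the analysis become independent, and each takes a few lines. No result from [1]–[5] is invoked.

The ingredients are classical. Contraction under diagonal dominance and induction over rounds of communication come from [4], [5], and we count rounds as in [1], [3]. The error bound for a perturbed contraction is also standard; see [7] for an asynchronous version with bounded delays. Our contribution is to observe that these tools give the whole result once they are centered at the saddle point.

The second contribution concerns the statement. In [1], the quantity $\max_x\|\nabla g_c(x)\|_{max}$ serves as a Lipschitz constant of the constraint $g_c$ for the maximum norm. This is correct for the induced norm of the row vector $\nabla g_c$, which is its $1$-norm, and we prove the result with that reading. If it is read as the largest absolute entry, then the dual bounds in [1] are false, as we show by example.

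Section II states the problem and Section III describes the algorithm. Section IV proves the rates, Section V gives the example, and Section VI concludes. The appendix, which the main proof does not use, derives the other two theorems of [1] and, for box constraints, the bound of [2].

## II. Background and Problem Statement

We work in the setting of [1], where blocks are scalars.

**Problem 1.** Given $h:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $X\subset\mathbb R^n$, minimize $h(x)$ over $x\in X$ subject to $g(x)\le 0$. ◊

**Assumption 1.** The functions $h,g_1,\dots,g_m$ are convex and $C^2$. △

**Assumption 2.** Some $\bar x\in X$ satisfies $g(\bar x)<0$. △

**Assumption 3.** The set $X=X_1\times\dots\times X_n$ is a product of non-empty compact intervals. △

Fix $\delta>0$ and define
$$L_\delta(x,\mu)=h(x)+\mu^Tg(x)-\frac\delta2\|\mu\|_2^2,\qquad H(x,\mu)=\nabla_x^2L_\delta(x,\mu).$$
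With $h^*=\min_Xh$, set
$$B=\frac{h(\bar x)-h^*}{\min_c\,(-g_c(\bar x))},\qquad M=\{\mu\in\mathbb R^m_+:\|\mu\|_1\le B\}.$$
Convexity gives $H_{ii}\ge0$ for $\mu\ge 0$, so diagonal dominance takes the following form.

**Assumption 4.** There is $\beta>0$ such that $H_{ii}-\sum_{j\ne i}|H_{ij}|\ge\beta$ on $X\times M$ for every $i$. △

The algorithm addresses the regularized form of Problem 1.

**Problem 2.** Find $(\hat x,\hat\mu)\in X\times\mathbb R^m_+$ such that, for all $x\in X$ and $\mu\in\mathbb R^m_+$,
$$L_\delta(\hat x,\mu)\le L_\delta(\hat x,\hat\mu)\le L_\delta(x,\hat\mu).\tag*{◊}$$

Such a saddle point exists. Let $g_+$ be the componentwise positive part of $g$, let $\hat x$ minimize the $C^1$ function $h+\|g_+\|_2^2/(2\delta)$ over $X$, and set $\hat\mu=g_+(\hat x)/\delta$. This choice of $\hat\mu$ gives the left inequality. The gradient of the minimized function at $\hat x$ is $\nabla_xL_\delta(\hat x,\hat\mu)$, so convexity gives the right one. We fix a saddle point from now on.

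## III. Asynchronous Primal-Dual Algorithm

Choose step-sizes satisfying
$$0<\gamma<\Big(\max_i\max_{X\times M}\sum_{j}|H_{ij}|\Big)^{-1},\qquad 0<\rho<\frac2\delta.\tag{1}$$
The condition on $\gamma$ is that of [1], and the range for $\rho$ contains those of both [1] and [2]. With $\Pi$ denoting projection onto an interval, the primal and dual update laws are
$$f_i(x,\mu)=\Pi_{X_i}\big[x_i-\gamma\nabla_{x_i}L_\delta(x,\mu)\big],\qquad d_c(x,\mu_c)=\Pi_{[0,B]}\big[(1-\rho\delta)\mu_c+\rho g_c(x)\big].$$
The first claim below is the classical multiplier bound from [8].

**Lemma 1.** We have $\hat\mu\in M$. Moreover, $f_i(\hat x,\hat\mu)=\hat x_i$ and $d_c(\hat x,\hat\mu_c)=\hat\mu_c$ for all $i$ and $c$.

*Proof:* The saddle point inequalities give
$$h^*\le L_\delta(\hat x,0)\le L_\delta(\bar x,\hat\mu)\le h(\bar x)-\|\hat\mu\|_1\min_c\,(-g_c(\bar x)),$$
so $\hat\mu\in M$. With all other coordinates held at the saddle point, $\hat x_i$ minimizes $L_\delta$ over $X_i$ and $\hat\mu_c$ maximizes it over $[0,B]$. The two identities are the corresponding first-order conditions. ∎

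### A. Glossary of Notation

- $K^i$: the set of times $k\in\mathbb N$ at which primal agent $i$ updates.
- $x^i(k)$: primal agent $i$'s copy of $x$ at time $k$.
- $t=(t_1,\dots,t_m)$: the numbers of updates completed by the dual agents.
- $\mu(t)=(\mu_1(t_1),\dots,\mu_m(t_m))$: the dual vector shared by the primal agents.
- $e_c(t_c)=|\mu_c(t_c)-\hat\mu_c|$: the error of dual agent $c$.
- $q_p=1-\gamma\beta$ and $\theta=|1-\rho\delta|$: both lie in $[0,1)$ by (1) and Assumption 4. We take $0^0=1$.
- $D_x=\max_{x,y\in X}\|x-y\|_\infty$.
- $M_{g_c}=\max_{x\in X}\|\nabla g_c(x)\|_1$.
- $C_g=\max_i\max_{x\in X}\|\partial g(x)/\partial x_i\|_2$.

### B. Statement of Algorithm

**Algorithm 1** (Algorithm 2 of [1]). All agents start from $x(0)\in X$ and $\mu(0)\in M$.

1. *Primal computations.* If $k\in K^i$, then $x^i_i(k+1)=f_i(x^i(k),\mu(t))$, where $\mu(t)$ is the current dual vector. Otherwise $x^i_i(k+1)=x^i_i(k)$.
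2. *Primal communications.* The other entries are delayed copies, $x^i_j(k)=x^j_j(\tau^i_j(k))$, where $\tau^i_j(k)\le k$ is non-decreasing in $k$. Messages sent under an earlier dual vector are discarded on arrival.
3. *Dual computations.* Dual agent $c$ collects one value from each primal agent, computed under the current dual vector, into a vector $x^c(t_c)$. It then sets $\mu_c(t_c+1)=d_c(x^c(t_c),\mu_c(t_c))$.
4. *Dual communications.* The new value reaches all primal agents simultaneously, and $t_c$ increases by one.

Step 2 covers the instantaneous delivery assumed in [1], as well as arbitrary delays that preserve the order of messages. If $f_i$ does not depend on $x_j$, then agent $i$ need not receive $x_j$. In that case we define $x^i_j(k)=x^j_j(k)$, which affects no computation. Because $X$ is a product, all the vectors $x^i(k)$ and $x^c(t_c)$ lie in $X$.

Progress is measured in cycles. Fix $t$, consider only the times at which $\mu(t)$ is current, and let $k_0$ be the first of them. Given $k_s$, let $k_{s+1}$ be the first time, if any, at which every entry of every $x^i$ is the result of an update executed at time $k_s$ or later. Set $\operatorname{ops}(k,t)=\max\{s:k_s\le k\}$. An entry is never replaced by an older one, so for all $i$ and $j$,
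$$k\ge k_{s+1}\quad\Longrightarrow\quad x^i_j(k)=f_j\big(x^j(u),\mu(t)\big)\ \text{ for some } u \text{ with } k_s\le u<k.\tag{2}$$

## IV. Convergence

Assumptions 1–4 and (1) hold throughout this section. We first record the result to be proved. Suppose that $q_d:=3\theta^2<1$, that is, $\rho\in\big(\frac{3-\sqrt3}{3\delta},\frac{3+\sqrt3}{3\delta}\big)$. Theorems 3, 4, and 5 of [1] assert, respectively, that
$$e_c(t_c+1)^2\le q_d\,e_c(t_c)^2+p_t,\tag{3}$$
$$e_c(t_c+1)^2\le q_d^{t_c+1}e_c(0)^2+\frac{1-q_d^{t_c+2}}{1-q_d}\max_tp_t,\tag{4}$$
$$\|x^i(k)-\hat x\|_2\le K_1q_p^{\operatorname{ops}(k,t)}+K_2\|\mu(t)-\hat\mu\|_2\tag{5}$$
for some constants $K_1,K_2>0$. Here
$$p_t=2\rho^2M_{g_c}^2\big(D_x^2+D_xr_t+r_t^2\big),$$
and $r_t$ is a bound on the remaining primal error, written $q_p^{\operatorname{ops}(k_c,t)}L_x$ in [1]. Since $L_x$ is a maximum-norm distance between points of $X$, we have $0\le r_t\le D_x$, and we need nothing else about it. The term $2\rho^2M_{g_c}^2D_x^2$ is the asynchrony penalty.

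We use two elementary facts. Projection onto an interval is non-expansive, and, by the mean value theorem, every $C^1$ function $\varphi$ satisfies
$$|\varphi(x)-\varphi(y)|\le\max_{z\in X}\|\nabla\varphi(z)\|_1\,\|x-y\|_\infty\qquad(x,y\in X).\tag{6}$$

### A. Primal Convergence with Fixed Dual Variable

We begin with a single update.

**Lemma 2.** For all $x\in X$, $\mu\in\mathbb R^m$, and $i$,
$$|f_i(x,\mu)-\hat x_i|\le q_p\|x-\hat x\|_\infty+\gamma C_g\|\mu-\hat\mu\|_2.$$

*Proof:* Let $\varphi(x)=x_i-\gamma\nabla_{x_i}L_\delta(x,\hat\mu)$. Since $\hat\mu\in M$, condition (1) and Assumption 4 give, on $X$,
$$\|\nabla\varphi\|_1=1-\gamma H_{ii}+\gamma\sum_{j\ne i}|H_{ij}|\le q_p.$$
By the definition of $f_i$ and Lemma 1,
$$f_i(x,\mu)=\Pi_{X_i}\Big[\varphi(x)-\gamma(\mu-\hat\mu)^T\frac{\partial g}{\partial x_i}(x)\Big],\qquad \hat x_i=\Pi_{X_i}[\varphi(\hat x)].$$
Subtract, drop the projections, and apply (6) and the Cauchy–Schwarz inequality. ∎

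**Theorem 1.** For every primal agent $i$ and every time $k$ at which $\mu(t)$ is current,
$$\|x^i(k)-\hat x\|_\infty\le q_p^{\operatorname{ops}(k,t)}D_x+\frac{C_g}{\beta}\|\mu(t)-\hat\mu\|_2.$$
In particular, (5) holds for any $K_1\ge\sqrt n\,D_x$ and $K_2\ge\sqrt n\,C_g/\beta$.

*Proof:* Put $R=C_g\|\mu(t)-\hat\mu\|_2/\beta$, so that the last term in Lemma 2 is $(1-q_p)R$. We show by induction on $s$ that $\|x^i(k)-\hat x\|_\infty\le q_p^sD_x+R$ for all $i$ and all $k\ge k_s$ at which $\mu(t)$ is current. For $s=0$ this holds because $x^i(k),\hat x\in X$. If it holds for $s$ and $k\ge k_{s+1}$, then (2) and Lemma 2 give, for all $i$ and $j$,
$$|x^i_j(k)-\hat x_j|\le q_p(q_p^sD_x+R)+(1-q_p)R=q_p^{s+1}D_x+R.\tag*{∎}$$

**Remark 1.** The dual projections keep $\mu(t)$ in $[0,B]^m$, whereas $\gamma$ is chosen using only the subset $M$. An argument through $x^*(t)$ needs a contraction at $\mu(t)$, and (1) guarantees this only when $\mu(t)\in M$. Lemma 2 evaluates the Hessian only at $\hat\mu$, so Theorem 1 holds for every $t$.

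### B. Dual Convergence

The dual rate uses no property of the primal iterates except that they lie in $X$.

**Theorem 2.** For every dual agent $c$ and each of its updates,
$$e_c(t_c+1)\le\theta\,e_c(t_c)+\rho M_{g_c}D_x.\tag{7}$$
If $q_d<1$, then, with $\bar p=\frac32\rho^2M_{g_c}^2D_x^2$,
$$e_c(t_c+1)^2\le q_d\,e_c(t_c)^2+\bar p,\qquad e_c(t_c+1)^2\le q_d^{t_c+1}e_c(0)^2+\frac{1-q_d^{t_c+1}}{1-q_d}\,\bar p.\tag{8}$$
In particular, (3) and (4) hold.

*Proof:* By Lemma 1 and non-expansiveness,
$$e_c(t_c+1)=\big|d_c(x^c(t_c),\mu_c(t_c))-d_c(\hat x,\hat\mu_c)\big|\le\theta\,e_c(t_c)+\rho\,|g_c(x^c(t_c))-g_c(\hat x)|,$$
and (6) gives (7). Squaring (7) and using
$$(a+b)^2=3a^2+\tfrac32b^2-\tfrac12(2a-b)^2\le3a^2+\tfrac32b^2$$
gives the first inequality in (8). Iterating it gives the second. Finally, $\bar p\le p_t$ for every $t$. ∎

This completes the proof of (3)–(5). The terms involving $r_t$ have disappeared, and the factor $2$ in the asynchrony penalty has become $3/2$. The restriction $q_d<1$ came only from squaring. Without that step we get an overall rate for every $\rho\in(0,2/\delta)$.

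**Theorem 3.** Let $T=\min_ct_c$. For every $i$ and every time $k$ at which $\mu(t)$ is current,
$$\|x^i(k)-\hat x\|_\infty\le q_p^{\operatorname{ops}(k,t)}D_x+\frac{C_g}\beta\left(\theta^T\|\mu(0)-\hat\mu\|_2+\frac{\rho D_x}{1-\theta}\Big(\sum_cM_{g_c}^2\Big)^{1/2}\right).$$

*Proof:* Iterating (7) gives $e_c(t_c)\le\theta^Te_c(0)+\rho M_{g_c}D_x/(1-\theta)$. Take the Euclidean norm over $c$ and apply Theorem 1. ∎

## V. Numerical Example

The following example can be computed by hand. Let $n\ge4$, $m=1$, $X=[0,1]^n$, and
$$h(x)=\frac12\sum_{i=1}^n(x_i-1)^2,\qquad g(x)=\sum_{i=1}^nx_i-\frac12.$$
Then $H=I$ and $\beta=1$, and the Slater point $\bar x=0$ gives $B=n$. Take $\gamma=\frac12$ and $\delta=\rho=1$, so that $\theta=q_d=0$. The saddle point is given by $\hat\mu=(n-\frac12)/(n+1)<1$ and $\hat x_i=1-\hat\mu$. The update laws are
$$f_i(x,\mu)=\Pi_{[0,1]}\Big[\frac{x_i+1-\mu}2\Big],\qquad d_1(x,\mu)=\Pi_{[0,n]}[g(x)].$$

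Start from $x=0$ and $\mu=0$, and let the primal agents take $\ell\ge1$ synchronous steps before each dual update. The first $\ell$ steps bring every $x_i$ to $a=1-2^{-\ell}$, after which $\mu=na-\frac12$. Now $a+1-\mu=\frac32-(n-1)a\le0$, so the next primal step returns $x$ to $0$, where it stays. The following dual update returns $\mu$ to $0$. The run is therefore periodic, and for every odd $t_1$,
$$e_1(t_1)=na-\tfrac12-\hat\mu>na-\tfrac32.$$

The right side of (7) equals $n$ here, and $e_1(t_1)/n\to1$ as $n,\ell\to\infty$. Thus the last term of (7) cannot be multiplied by any absolute constant less than $1$. For these step-sizes, the offset persists even with synchronous updates and a single dual agent.

The example also determines how $M_{g_c}$ must be read. If it were the largest absolute entry of $\nabla g_c$, then it would equal $1$, and the right sides of (3) and (4) would be at most $6$. But $n=8$ and $\ell=1$ give
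$$e_1(1)^2=\Big(\frac72-\frac56\Big)^2=\frac{64}9>6.$$
Since $\|v\|_1\le n\|v\|_\infty$, the bounds do hold with $n$ times that entrywise constant, and the example shows that a factor of order $n$ is necessary.

## VI. Conclusion

Measuring all errors from the saddle point reduces the convergence analysis of [1] to two independent perturbed contractions. This shortens the proof, improves its constants, and enlarges the range of dual step-sizes. The argument does not decide when smaller dual step-sizes remove the offset altogether, since that would require using the coupling between the two updates.

## Appendix

*A. Convergence to the intermediate minimizer* [1, Theorem 2]. Suppose that $\mu(t)\in M$. Let $x^*(t)$ minimize $L_\delta(\cdot,\mu(t))$ over $X$, and let $L_x=\max_j\|x^j(k_0)-x^*(t)\|_\infty$ be the error when $\mu(t)$ arrives. The proof of Lemma 2 used only that $\hat\mu\in M$ and $f(\hat x,\hat\mu)=\hat x$. Applied to $(x^*(t),\mu(t))$, it gives
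$$|f_j(x,\mu(t))-x_j^*(t)|\le q_p\|x-x^*(t)\|_\infty.$$
Older messages are discarded, so each stored value was either held by some agent at time $k_0$ or computed since then. By induction on $k$, no error exceeds $L_x$. The induction in Theorem 1, with $L_x$ in place of $D_x$ and $R=0$, now yields
$$\|x^i(k)-x^*(t)\|_\infty\le q_p^{\operatorname{ops}(k,t)}L_x.\tag{9}$$

*B. Sensitivity to the dual variable* [1, Theorem 1]. Given $\epsilon,L>0$, we need a problem in which two dual values less than $\epsilon$ apart give minimizers more than $L$ apart. Take $X=[0,2L]$, $h(x)=\epsilon(x-2L)^2/(8L)$, $g(x)=x-L$, and $\bar x=0$. Assumptions 1–4 hold, and $M=[0,\epsilon/2]$. The minimizers for $\mu=0$ and $\mu=\epsilon/2$ are $2L$ and $0$.

*C. The bound of* [2, Theorem 3]. We recover its Euclidean constants when $X$ is a box, at any time when the shared dual vector satisfies $\mu(t)\in M$. Primal blocks with other constraint sets are not treated here. On a box, a primal block is a group of scalar agents with a common schedule. Let there be $N_d$ dual blocks, each projected onto $\{\nu\ge0:\|\nu\|_1\le B\}$. Let $D$ be the Euclidean diameter of $X$, let $\Gamma=\max_X\|\nabla g\|_2$, and suppose that $q:=\theta^2+2\rho^2<1$.

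The proof of (7) applies unchanged to the Euclidean error of a dual block, giving $e_c(t_c+1)\le\theta e_c(t_c)+\rho\Gamma D$. By Cauchy–Schwarz, $e_c(t_c+1)^2\le(q-\rho^2)(e_c(t_c)^2+\Gamma^2D^2)$. Iterating and summing over blocks gives
$$\|\mu(t)-\hat\mu\|_2^2\le q^T\|\mu(0)-\hat\mu\|_2^2+\frac{N_d\Gamma^2D^2(q-\rho^2)}{1-q}.$$
Assumption 4 implies $H\succeq\beta I$ on $X\times M$. Adding the strong convexity inequalities at the minimizers $x^*(t)$ and $\hat x$ gives
$$\beta\|x^*(t)-\hat x\|_2^2\le(\mu(t)-\hat\mu)^T\big(g(\hat x)-g(x^*(t))\big)\le\Gamma\|\mu(t)-\hat\mu\|_2\|x^*(t)-\hat x\|_2.$$
Combining these estimates with (9) and $L_x\le D$, we obtain
$$\|x^i(k)-\hat x\|_2^2\le2nD^2q_p^{2\operatorname{ops}(k,t)}+\frac{2\Gamma^2}{\beta^2}q^T\|\mu(0)-\hat\mu\|_2^2+\frac{2N_d\Gamma^4D^2(q-\rho^2)}{\beta^2(1-q)}.$$
This is the bound of [2] with its two non-negative terms involving $C_1$ and $C_2$ removed.
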